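# Dynamic Proportional Clustering with Factor Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In proportional clustering, $k$ centers must be chosen so that no large group of agents can point to a much better alternative. We study how to uphold this guarantee with few changes while candidate centers join and leave. Dong and Peters (2025) maintain $(2+\sqrt5)$-proportional fairness and the $5$-$q$-core with one change per update. We lower the factor from $2+\sqrt5\approx4.24$ to $3$ and retain the $5$-$q$-core for all $q$, using at most $2t+\min(t,k)$ changes over $t$ updates. Against groups that exceed the quota by a factor of $1+\varepsilon$, we reach $1+\sqrt2$ with $\mathcal O(1/\varepsilon^2)$ amortized changes. In contrast, one change per update never suffices for a factor below $3$, even against groups that exceed the quota by a fifth.

## 1. Clustering with Changing Centers

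When the points of a clustering instance are people, a natural goal is that every group of $n/k$ of the $n$ points gets a center close to it. This idea, introduced by Chen et al. (2019), applies to placing public facilities, selecting citizens' panels (Ebadian and Micha, 2025), and electing committees under spatial preferences (Aziz et al., 2024; Kellerhals and Peters, 2024).

The possible centers often change. Consider a city that runs $k$ clinics in rented buildings. Leases end and new buildings come onto the market. Every move is expensive, so the city would like to stay fair to all neighborhoods while relocating few clinics.

Dong and Peters (2025) formalized this problem. Their Theorem 4.1 maintains a $(2+\sqrt5)$-proportionally fair committee in the $5$-$q$-core with one change per update. Their algorithm clusters the voters once and then lets each cluster follow its nearest available candidate. To our knowledge, no smaller fairness factor is known for any constant number of changes, amortized or not. A static algorithm, however, achieves $1+\sqrt2\approx2.41$ (Chen et al., 2019). We ask how much of this gap can be closed with a constant number of changes.

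**Our Results** Our main result is a deterministic fully-dynamic algorithm that is $3$-proportionally fair and in the $5$-$q$-core for all $q$ simultaneously (Theorem 3.1). It works in every pseudometric space, with exactly $k$ centers and the exact quota $n/k$. The price of the smaller factor is amortization: the algorithm makes at most $2t+\min(t,k)$ changes in the first $t$ steps, but a single step may contain many of them. The factor $3$ is also attainable in polynomial time (Corollary 3.2). If deviating groups must have size $(1+\varepsilon)n/k$, we obtain the factor $1+\sqrt2$ with amortized $\mathcal O(1/\varepsilon^2)$ changes (Theorem 4.1). For $\varepsilon\le1/5$, this is impossible with one change per step, which cannot give any factor below $3$ (Proposition 4.2).

**Further Related Work** In the static setting, Cookson et al. (2026) show that no factor below $2.1508$ can be guaranteed. The $q$-core is due to Ebadian and Micha (2025), and its static $5$-approximation to Kellerhals and Peters (2024). Low-recourse clustering has mainly been studied for cost objectives and changing data points (Lattanzi and Vassilvitskii, 2017; Buchbinder et al., 2025). In social choice, Kehne et al. (2025) maintain proportional committees under changing approval ballots, and Fujii et al. (2026) study the metric distortion of a single winner under candidate arrivals.

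## 2. Model and Notation

We use the model of Dong and Peters (2025).

**Static Framework** The voters $N=[n]$ and a universe $C^*$ of candidates lie in a space with pseudometric $d$. For a finite set $X$, let $\operatorname{diam}(X)$ be its diameter, $d(i,X)$ the distance from $i$ to its closest element, and $d^q(i,X)$ the distance to its $q$-th closest element. A group $S\subseteq N$ is *$\ell$-large* if $|S|\ge\ell n/k$. Given a finite set $C\subseteq C^*$ of available candidates, a *committee* is a set $W\subseteq C$ of size $k$. We call the candidates in $C\setminus W$ *unselected*. A committee $W$ is

- *$\gamma$-proportionally fair* if for every $c\in C$, every $1$-large group contains a voter $i$ with $d(i,W)\le\gamma\, d(i,c)$;
- in the *$\alpha$-$q$-core* if for every $C'\subseteq C$ with $|C'|\ge q$, every $|C'|$-large group contains a voter $i$ with $d^q(i,W)\le\alpha\, d^q(i,C')$.

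**Online Algorithms** A *fully-dynamic* algorithm receives finite sets $C_0,C_1,\ldots\subseteq C^*$ of size at least $k$, where consecutive sets differ by the addition or deletion of one candidate. In the *decremental* setting there are only deletions. At time-step $t$, the algorithm outputs a committee $W_t\subseteq C_t$, knowing only the distances among the voters and the candidates seen so far. It makes $|W_t\setminus W_{t-1}|$ *changes* in this step. It is *robust* if it never makes more than one change in a step. It makes *amortized $\ell$ changes* if, for every $t$, it makes at most $\ell t$ changes in steps $1,\dots,t$. All algorithms in this paper are deterministic.

## 3. Exact Quotas

A *demand* is a pair $B=(c,S)$ of a candidate and a $1$-large group. Its *radius* is $\max_{i\in S}d(i,c)$. A candidate $u$ *serves* $B$ if $d(i,u)\le3\,d(i,c)$ for some $i\in S$. In particular, $c$ serves $B$. The demand is *open* if $c$ is available and no committee member serves it. Thus, a committee is $3$-proportionally fair exactly if no demand is open.

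Letting fixed voter clusters pick their nearest candidates can leave demands open.

*Example* 1. Let $k=2$. On the real line, place voters at $0,10,19,29$ and candidates at $6,23,29$. Greedily clustering by diameter gives $\{10,19\}$ and $\{0,29\}$, which may pick $23$ and $29$, respectively. Then the demand $(6,\{0,10\})$ is open, as its voters improve by factors of $23/6$ and $13/4$.

We keep the pre-clustering of Dong and Peters, but allow an open demand to take over the seat of a cluster that it meets. The danger is that each takeover opens further demands and sets off a long cascade. We show that if the smallest open demand is always treated first, then each update invalidates at most one takeover.

**Theorem 3.1.** *There is a fully-dynamic algorithm whose committees are $3$-proportionally fair and in the $5$-$q$-core for all $q\in[k]$, and which makes at most $2t+\min(t,k)$ changes in the first $t$ time-steps, for every $t$.*

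*Proof.* We carry along a parameter $\theta\in\{1,2\}$. The theorem uses $\theta=1$, and Corollary 3.2 uses $\theta=2$.

Give each voter a budget of $k/n$. In round $x=1,\dots,k$, consider the groups whose remaining budget is at least $1$ in total. Choose such a group $P_x$ whose diameter $\delta_x$ is at most $\theta$ times the minimum among them, and charge its members a total of $1$ within their budgets. All budgets are exhausted after round $k$. We call $P_1,\dots,P_k$ the *clusters* and distinguish them by index. For $\theta=1$, this is the pre-clustering of Dong and Peters, which is related to procedures of Aziz et al. (2024) and Caragiannis et al. (2024).

**Claim 1:** For $\ell\in[k]$, every $\ell$-large group $S$ meets at least $\ell$ clusters $P_x$ with $\delta_x\le\theta\operatorname{diam}(S)$.

Consider the rounds at whose start $S$ still has a budget of at least $1$. The clusters of these rounds satisfy the diameter bound. During these rounds, the budget of $S$ falls from at least $\ell$ to less than $1$, by at most $1$ per round. Hence, $S$ pays for at least $\ell$ of these clusters, which proves Claim 1.

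Define the *cost* of a candidate $c$ for cluster $P_x$ as
$$f_x(c)=\max\{\delta_x/2,\ d(c,P_x)\}.$$
A cluster is thus indifferent among all candidates within distance $\delta_x/2$ of it. An *assignment* gives each cluster $P_x$ a different available candidate $w_x$, and its committee is $W=\{w_1,\dots,w_k\}$. It is *stable* if $f_x(w_x)\le f_x(c)$ for all $x\in[k]$ and all unselected $c$.

**Claim 2:** The committee of a stable assignment is in the $(2+3\theta)$-$q$-core for all $q\in[k]$.

We adapt the argument of Kellerhals and Peters (2024) and Dong and Peters (2025) to our costs. Suppose that $C'$ and a $|C'|$-large group $S$ witness a violation. For $i\in S$, let $T_i$ consist of $q$ members of $C'$ closest to $i$. Since $d^q(i,W)>d^q(i,C')$, each $T_i$ contains an unselected candidate. By averaging, some $c\in C'$ lies in $T_i$ for at least $q|S|/|C'|\ge qn/k$ voters $i\in S$. Let $S'$ be the set of these voters, and let $j\in S'$ maximize $R=d^q(j,C')$.

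All of $S'$ is within distance $R$ of $c$. By Claim 1, $S'$ meets $q$ clusters $P_x$ with $\delta_x\le2\theta R$. Each of them has an unselected candidate within distance $R$, so stability gives $d(w_x,P_x)\le\theta R$. Therefore, $d(j,w_x)\le2R+2\theta R+\theta R$ for $q$ different committee members. This contradicts $j\in S$ and proves Claim 2.

Call a demand $(c,S)$ *local* if
$$d(i,c)\le d(i,P_x)+\delta_x/2\qquad\text{for all }i\in S\text{ and }x\in[k].\tag{1}$$
If $(c,S)$ is local and $S$ meets $P_x$, then $f_x(c)=\delta_x/2$, which is the smallest possible cost for $P_x$.

**Claim 3:** Under a stable assignment, every open demand is local.

Let $(c,S)$ be open, so that $c$ is unselected. Fix $i\in S$ and $x\in[k]$, and write $a=d(i,c)$ and $e=d(i,P_x)$. Stability gives $d(w_x,P_x)\le f_x(c)\le\max\{\delta_x/2,\,a+e\}$. Hence,
$$3a<d(i,w_x)\le e+\delta_x+\max\{\delta_x/2,\ a+e\}.$$
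Depending on which term attains the maximum, we get $a<e/3+\delta_x/2$ or $a<e+\delta_x/2$. Both imply (1), which proves Claim 3.

Next, we compare overlapping demands. We say that $B'=(c',S')$ *undercuts* $B=(c,S)$ if $S\cap S'\ne\emptyset$ and $c$ does not serve $B'$. The radius estimate in the next claim also appears in Cookson et al. (2026, Lemma 4.1). The last assertion is the reason for the factor $3$.

**Claim 4:** Let $B'=(c',S')$ undercut $B=(c,S)$, let $i\in S\cap S'$, and let $a=d(i,c)$. Then $d(i,c')<a/3$, the radius of $B'$ is less than $2a/3$, and every candidate that serves $B'$ also serves $B$.

Since $c$ does not serve $B'$, we have $d(i,c')<a/3$. For the same reason, every $j\in S'$ satisfies
$$3\,d(j,c')<d(j,c)\le d(j,c')+d(c',i)+a<d(j,c')+4a/3,$$
so $d(j,c')<2a/3$. Finally, if $d(j,u)\le3\,d(j,c')$ for some $j\in S'$, then
$$d(i,u)\le d(i,c')+4\,d(j,c')<a/3+8a/3=3a.$$
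This proves Claim 4.

A family $F$ of demands is *valid* for a candidate set $C$ if

- **(V1)** every member is local and has its candidate in $C$;
- **(V2)** no member is undercut by any demand whose candidate is in $C$; and
- **(V3)** there are no two different members $B=(c,S)$ and $B'=(c',S')$ such that $c$ serves $B'$ and $c'$ serves $B$.

By (V3), the members of a valid family have different candidates. Their groups are also pairwise disjoint: if two of them met, then by (V3) one member would undercut the other, contradicting (V2). In particular, $|F|\le k$.

**Claim 5:** If $F$ is valid for $C$ and one candidate is added to or deleted from $C$, then discarding at most $\theta$ members makes $F$ valid for the new set.

After a deletion, it suffices to discard the member with the deleted candidate, if there is one.

After the addition of a candidate $c$, only (V2) can fail. Let $B_j=(c_j,S_j)$, for $j=1,\dots,L$, be the members that are now undercut, and suppose that $L\ge1$. For each $j$, fix a demand $(c,S_j')$ undercutting $B_j$ and a voter $i_j\in S_j\cap S_j'$. Write $a_j=d(i_j,c_j)$, and number the members so that $a_1\le\dots\le a_L$. By Claim 4, $d(i_j,c)<a_j/3$, and in particular $a_j>0$.

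We first show that the $a_j$ grow geometrically. For $j<l$, we have $d(i_j,i_l)<(a_j+a_l)/3$. Thus, $d(i_l,c_j)<(a_j+a_l)/3+a_j\le3a_l$, so $c_j$ serves $B_l$. By (V3), $c_l$ does not serve $B_j$. This yields
$$3a_j<d(i_j,c_l)<(a_j+a_l)/3+a_l,$$
that is, $a_l>2a_j$. Consequently, $a_L\ge2^{L-1}a_1$.

Locality bounds $a_L$ from above. Let $R<2a_1/3$ be the radius of $(c,S_1')$. By Claim 1, $S_1'$ meets a cluster $P_x$ with $\delta_x\le2\theta R$. Applying (1) to $B_L$ gives
$$a_L\le d(i_L,P_x)+\delta_x/2\le d(i_L,c)+R+\theta R<\frac{a_L}{3}+(1+\theta)\frac{2a_1}{3},$$
that is, $a_L<(1+\theta)a_1$. Together, the two bounds give $2^{L-1}<1+\theta$. For $\theta\in\{1,2\}$ this means $L\le\theta$, which proves Claim 5.

We can now describe the algorithm. It maintains a stable assignment and a family $F$ that is valid for the current candidate set. In addition, for each $(c,S)\in F$, the candidate $c$ is assigned to a cluster that meets $S$. We call these candidates *pinned*. By locality, a pinned candidate has the smallest possible cost for its cluster.

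We use the following subroutine, a version of the exchange chain of Dong and Peters. Suppose that the stability inequalities hold for all unselected candidates except possibly $u$. To *offer* $u$, repeat the following while some $x$ has $f_x(u)<f_x(w_x)$: assign $u$ to $P_x$, and let the displaced candidate be the new $u$. Only $k+1$ candidates are involved, and each iteration strictly lowers the cost of one cluster. The process therefore ends after at most $k^2$ iterations, with a stable assignment. It never moves a pinned candidate.

**Claim 6:** If some demand is open, then we can enlarge $F$ by one member while preserving the invariants and making at most one change.

Let $B_0=(c_0,S_0)$ be an open demand of minimum radius. It is local by Claim 3. By Claim 4, a demand with an available candidate that undercuts $B_0$ would be open and have a smaller radius, so there is none. Moreover, no candidate of $F$ serves $B_0$, since these candidates are in the committee. Hence, $B_0\notin F$ and $F\cup\{B_0\}$ is valid.

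Join each member of $F\cup\{B_0\}$ to the clusters that its group meets. The groups of any $\ell$ members are disjoint, so their union is $\ell$-large and meets at least $\ell$ clusters by Claim 1. By Hall's theorem, some matching covers all members. The pinned candidates define a matching that covers exactly $F$, so this matching has an augmenting path
$$B_0,\ P_{x_1},\ B_1,\ P_{x_2},\ \dots,\ B_{r-1},\ P_{x_r}.$$
Here, the candidate of $B_j$ is assigned to $P_{x_j}$ for $1\le j<r$, and $u=w_{x_r}$ is not pinned. Assign the candidate of $B_{j-1}$ to $P_{x_j}$ for each $j\in[r]$. Each of these clusters now has its smallest possible cost, so only the released candidate $u$ can violate stability. We offer $u$. The resulting committee is a subset of $W\cup\{c_0\}$, which proves Claim 6.

We call this operation a *repair*. In each time-step, the algorithm proceeds as follows.

1. Discard at most $\theta$ members of $F$ as in Claim 5. Their candidates cease to be pinned, which by itself does not alter the assignment.
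2. If a candidate was added, offer it. If some $w_x$ was deleted, replace it with an unselected candidate minimizing $f_x$. Such a candidate exists because $|C_t|\ge k$.
3. While some demand is open, perform a repair.

The first two steps restore the invariants with at most one change. The third step terminates because $|F|\le k$. Afterwards, the committee is $3$-proportionally fair, and Claim 2 gives the core guarantee.

It remains to initialize the algorithm and count the changes. Any valid family for $C_0$ can serve as a starting point. We pin its candidates using Hall's theorem as above, let the other clusters take cheapest remaining candidates one after another, and run step 3.

Let $F_t$ be the family at the end of time-step $t$. Each repair adds one member, and each time-step discards at most $\theta$. Hence, steps $1,\dots,t$ contain at most $\theta t+|F_t|-|F_0|$ repairs, and the number of changes is at most
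$$(1+\theta)t+|F_t|-|F_0|\le(1+\theta)t+k.\tag{2}$$

Now take $\theta=1$ and start from a largest valid family for $C_0$. Dong and Peters (2025, Theorem 5.4) use a similar initialization for approval ballots. Applying Claim 5 to $F_t$ along the reversed sequence $C_t,C_{t-1},\dots,C_0$ gives a valid family for $C_0$ with at least $|F_t|-t$ members. Therefore, $|F_t|-|F_0|\le\min(t,k)$, and (2) yields the stated bound. $\square$

In particular, the algorithm makes amortized $3$ changes, and the bound on its average number of changes tends to $2$. Like the algorithm of Dong and Peters, it searches for groups of minimum diameter, which is intractable in general. We can avoid this without any loss in the fairness factor.

**Corollary 3.2.** *There is a polynomial-time fully-dynamic algorithm that is $3$-proportionally fair, is in the $8$-$q$-core for all $q\in[k]$, and makes at most $3t+k$ changes in the first $t$ time-steps. If a finite set containing every $C_t$ is given in advance, as in the decremental setting, these bounds improve to the $5$-$q$-core and $2t+k$ changes.*

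*Proof.* Let $P_x$ be the set of voters in a ball of minimum radius that is centered at a voter and contains a remaining budget of at least $1$. Its radius is at most the minimum diameter of a group with this budget, so the choice is admissible for $\theta=2$. Start from the empty family. Claim 2 and (2) give the first pair of bounds.

For the second pair, center the balls at the candidates of the given set. The proof of Claim 1 then shows that every $\ell$-large group within distance $R$ of such a candidate meets $\ell$ clusters of diameter at most $2R$. This is the only form in which we used Claim 1, so (2) and Claim 2 hold with $\theta=1$.

To find an open demand of minimum radius, consider for each available $c$ the voters $i$ with $d(i,W)>3\,d(i,c)$, and take the $\lceil n/k\rceil$ of them closest to $c$ if there are that many. A member $(c',S)\in F$ is undercut by a demand with a new candidate $c$ exactly if $\{i: d(i,c')>3\,d(i,c)\}$ is $1$-large and meets $S$. Offers and augmenting paths take polynomial time, and each time-step has at most $k$ repairs. $\square$

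## 4. Larger Groups

We say that a committee is $\gamma$-proportionally fair *for $\beta$-large groups* if the defining condition holds for all $\beta$-large groups. Chen et al. (2019) use this relaxation in their sampling results. We show that any $\beta>1$ allows us to maintain the factor $1+\sqrt2$ of their static Greedy Capture algorithm. We rebuild periodically and patch violations in between. The main point is that the number of patches does not depend on the range of distances.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$, there is a polynomial-time fully-dynamic algorithm that is $(1+\sqrt2)$-proportionally fair for $(1+\varepsilon)$-large groups and makes amortized $30/\varepsilon^2$ changes.*

*Proof.* Let $\gamma=1+\sqrt2$ and $T=\lfloor\varepsilon^2k/21\rfloor$. A *phase* consists of a time-step divisible by $T+1$ and the following $T$ updates. A candidate is *old* if it has been available throughout the current phase.

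At the start of a phase, we run a budgeted version of Greedy Capture. Give each voter a budget of $k/n$. While the total remaining budget is at least $1+\varepsilon/2$, choose a previously unchosen available candidate $z_x$ and a radius $r_x$ such that the voters within distance $r_x$ of $z_x$ can pay $1+\varepsilon/2$, with $r_x$ as small as possible. Charge them this amount, and let $p_i(x)$ be the payment of voter $i$. The number of rounds is
$$k'=\lfloor k/(1+\varepsilon/2)\rfloor\le k-\varepsilon k/3.$$

During the phase, we keep a set $A$ of available candidates, which consists of three parts.

1. Each $x\in[k']$ has a *representative*, initially $z_x$. When it is deleted, it is replaced by the old candidate closest to $z_x$ that is not already a representative. This is possible because at least $k-T\ge k'$ candidates are old.
2. Every candidate added during the phase joins $A$.
3. While there are an available $c$ and a $(1+\varepsilon)$-large group $S$ with $d(i,A)>\gamma\,d(i,c)$ for all $i\in S$, we add $c$ to $A$ as a *patch*.

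Within a phase, a candidate leaves $A$ only when it is deleted. Every committee containing $A$ has the required fairness.

**Claim:** During the first $s\le T$ updates of a phase, $A$ never contains more than $6s/\varepsilon$ patches.

Consider the moment just before a patch $c$ is added for a group $S$. Let $j\in S$ maximize $R=d(j,c)$. The candidate $c$ is old and not in $A$, so it has not been a representative in this phase. In particular, it was eligible in every round of the initial computation. As long as $S$ had a budget of at least $1+\varepsilon/2$, that computation thus continued with radii at most $R$. Hence, the payments $p_i(x)>0$ with $i\in S$ and $r_x\le R$ sum to more than $\varepsilon/2$. We say that the patch *uses* these payments.

Fix such a payment $p_i(x)$ and write $a=d(i,c)$. If $a\ge R/\gamma$, then $d(i,A)>\gamma a\ge R$. Otherwise,
$$d(i,A)\ge d(j,A)-R-a>(\gamma-1-1/\gamma)R=R.$$
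In both cases,
$$d(i,A)>r_x.\tag{3}$$
Since $d(i,z_x)\le r_x$, the candidate $z_x$ must have been deleted in this phase. Further, the representative of $x$ is at least as close to $z_x$ as $c$ is. This gives $\gamma a<d(i,A)\le r_x+d(z_x,c)\le2r_x+a$, and so
$$d(i,c)<\sqrt2\,r_x.\tag{4}$$

Suppose that three patches using $p_i(x)$ are in $A$ at the same time. By (4), the earliest is within distance $\sqrt2\,r_x$ of $i$. The second improves on this by a factor of more than $\gamma$, so it is within distance $r_x$ of $i$. This contradicts (3) for the third. Hence, each payment is used by at most two of the present patches.

At most $s$ of the candidates $z_x$ have been deleted, and the payments for them total at most $3s/2$. The number of present patches is therefore at most $2\cdot(3s/2)/(\varepsilon/2)=6s/\varepsilon$, which proves the claim.

It follows that $|A|\le k'+T+6T/\varepsilon\le k-\varepsilon k/3+7T/\varepsilon\le k$. We pad $A$ to a committee, and change this committee only to admit a new member of $A$ or to replace a deleted candidate.

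In the first $s$ updates of a phase, at most $s$ candidates join $A$ through parts 1 and 2. At most $6s/\varepsilon+s$ join as patches, since at most $s$ patches are deleted. Together with the replacements of deleted candidates, these updates cause at most $9s/\varepsilon$ changes. Starting a new phase costs at most $k<21(T+1)/\varepsilon^2$ changes and happens once after every $T+1$ steps. Thus, the first $t$ steps contain at most $9t/\varepsilon+21t/\varepsilon^2\le30t/\varepsilon^2$ changes. $\square$

No robust algorithm has this guarantee for small $\varepsilon$. To show this, we adapt the instance that Dong and Peters (2025, Theorem 5.3) use for approval ballots.

**Proposition 4.2.** *For $\gamma<3$, no robust decremental algorithm is $\gamma$-proportionally fair, even for $6/5$-large groups.*

*Proof.* Let $n=100$ and $k=60$, so that every pair of voters is $6/5$-large. The candidates are all pairs of voters. A voter has distance $1$ to the pairs containing them and distance $3$ to all other pairs. Any two voters, and any two candidates, are at distance $2$. This is a metric.

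Suppose that a robust algorithm is $\gamma$-proportionally fair for $6/5$-large groups. Let $U$ be the set of voters covered by no selected pair. By fairness, every pair within $U$ must already be deleted. We make at most five deletions, so $|U|\le3$ throughout.

Call a selected pair *isolated* if it meets no other selected pair, and *fresh* if, in addition, it meets no deleted pair. If $I$ pairs are isolated, the committee covers at most $2I+\frac32(60-I)$ voters, since a connected graph with $e\ge2$ edges has at most $3e/2$ vertices. As at least $97$ voters are covered, $I\ge14$. The deleted pairs contain at most ten voters, so a fresh pair always exists. When a selected pair is deleted, robustness forces the other $59$ to stay.

If $U=\emptyset$, delete a fresh pair. Its replacement cannot cover both of its voters, so afterwards $U\neq\emptyset$.

If now $U=\{u\}$, delete a fresh pair $\{v,v'\}$, and keep deleting its replacement as long as this lies within $\{u,v,v'\}$. After at most three deletions, the replacement covers at most one of these three voters, so $|U|\ge2$.

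Finally, take different $u,u'\in U$ and delete a fresh pair $\{v,v'\}$. Both $\{u,u'\}$ and $\{v,v'\}$ are now deleted, so the replacement leaves a voter from each of them uncovered. By freshness, the pair of these two voters is still available, a contradiction. $\square$

**Open Question 1.** *Is there a robust fully-dynamic algorithm that is $3$-proportionally fair?*

## 5. Conclusion and Open Questions

We showed that the fairness factor of dynamic proportional clustering drops from $2+\sqrt5$ to $3$ once about two changes per update are allowed on average, with no loss in the $q$-core guarantee. A slightly larger quota brings the factor down to $1+\sqrt2$. Table 1 summarizes the bounds.

| Result | Group size | Fairness | $q$-core | Changes in $t$ steps |
|---|---|---|---|---|
| Dong and Peters (2025) | $n/k$ | $2+\sqrt5$ | $5$ | one per step |
| Theorem 3.1 | $n/k$ | $3$ | $5$ | $2t+\min(t,k)$ |
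| Corollary 3.2 (polynomial time) | $n/k$ | $3$ | $8$ | $3t+k$ |
| Theorem 4.1 (polynomial time) | $(1+\varepsilon)n/k$ | $1+\sqrt2$ | – | $30t/\varepsilon^2$ |
| Proposition 4.2 | $6n/(5k)$ | none below $3$ | – | one per step |

*Table 1.* Guarantees for fully-dynamic algorithms. The last row is a lower bound and already holds in the decremental setting.

Two gaps remain. For robust algorithms, the optimal factor lies between $3$ and $2+\sqrt5$. For amortized algorithms with the exact quota, we do not know whether $3$ is optimal. Going lower needs a new idea, since the estimate behind the last assertion of Claim 4 fails for every smaller factor. It would also be interesting to extend Theorem 3.1 to voters who join and leave, in which case the pre-clustering can no longer stay fixed.
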